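# Charging Only What Is Observed: A Short Regret Proof for Bandits with Pre-observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the bandit problem of Zuo, Zhang and Joe-Wong, in which each of $M$ players pays to inspect arms in sequence and plays the first available one. Their main theorem bounds the regret of the centralized algorithm C-MP-OBP, against a greedy policy, by $O(\frac{K^4}{M^2}\log T)$ for $K$ arms and $T$ rounds. We prove this theorem, with its stated constants, from one telescoping identity and Hoeffding's inequality. The same argument gives the stronger bound $O(K\log T)$ for every $M$, including $M=1$. It also repairs the original analysis, which counts an arm as sampled whenever it is listed. We show that the explicit single-player constants obtained in that way hold for large $T$, but that no algorithm achieves them for all instances and all $T$.

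## 1 Introduction

In a multi-armed bandit (MAB) problem, a player repeatedly chooses among arms with unknown rewards. Her *regret* is the reward she loses compared to a policy that knows the arms' means. The regret of upper confidence bound (UCB) algorithms is usually bounded by noting that each mistake yields a new sample of the arm responsible, so the mistake cannot recur often [2].

### 1.1 Analyzing Pre-observations

With the **pre-observations** of [1], this reasoning needs care. A player stops at the first available arm in her list, so a misplaced arm may go unobserved for many rounds. With several players, one misplaced arm also shifts other players' lists, and the benchmark is a greedy policy that need not be optimal.

We handle these difficulties together by ***charging regret only to observations***. When the arm with the $i$th highest UCB is observed, it pays the amount by which its mean falls short of the $i$th highest mean. These payments cover the regret, and each comes with a new sample.

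### 1.2 Applications

The motivating application in [1] is a cognitive radio network, whose users sense channels until they find an idle one. If a user's first channel is almost always idle, her remaining channels are listed in every round but rarely sensed. Our bound does not depend on how rarely this happens.

### 1.3 Our Contributions

Our first contribution is a **short proof of the centralized multi-player regret bound** [1, Theorem 4.4]. The proof treats all players, steps and ranking errors alike, and it lowers the coefficient of $\log T$ to at most $16K/\Delta_{\min}$.

Our second contribution is to **settle the status of the single-player bound** [1, Theorem 3.2]. Its order $O(K^2\log T)$ follows from our theorem. Its explicit form is valid for large $T$, but false in general.

Section 2 reviews earlier proofs. Sections 3 and 4 state the single- and multi-player results, and Section 5 concludes. Appendix A contains the whole proof of the regret bound. Appendix B concerns only our second contribution.

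## 2 Related Work

The only earlier argument for the multi-player bound that we know of is in [1]. It separates arms placed in a wrong step from arms given to a wrong player, proves a counting lemma for each, and multiplies the counts by a worst-case loss. We keep one of its observations: the arm ranked $i$th has a UCB at least as high as that of one of the $i$ best arms. We use none of its lemmas.

The closest technique is that of Kveton et al. [3] for cascading bandits. We take from them the idea of charging only observed arms, and the treatment of failed confidence intervals. Their reward does not depend on the order of the list. Their proof uses this to rearrange the optimal list, and it ends with a peeling argument. Katariya et al. [4] reduce an order-dependent reward to that case, at the price of a factor that can be exponential in the list length.

Kaluguri and Karamchandani [5] study a single-player model with our payoff and noisy observations. For sorted UCBs, they treat order inversions separately, by showing that the best arms are observed linearly often. For another algorithm, they unroll continuation values much as we do. Our identity (5) is an instance of the performance difference identity in reinforcement learning [6].

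The general theory of probabilistically triggered arms [7, 8] also weights errors by observation probabilities, and [8] converts these probabilities into actual observations. That theory measures regret through an optimization oracle. Its logarithmic bounds involve gaps between whole actions, which must be amortized over arms.

Our ingredients are thus known. The simplification comes from comparing the algorithm with its target *rank by rank*. This removes the need to classify errors, rearrange lists, peel, amortize, or bound observation counts from below.

## 3 Single-player Setting

There are $K\ge2$ arms with unknown means $\mu_1\ge\dots\ge\mu_K$. The numbering is used only in the analysis. In each round, arm $j$ is available with probability $\mu_j$, independently across arms and rounds. A player with list $\boldsymbol o=(o_1,\dots,o_\ell)$ observes its arms in order until one is available. She earns $1-k\tau$ if this happens at step $k$, and $0$ if it never does, where $0<K\tau<1$. Her expected reward is

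$$
f(\boldsymbol o):=\sum_{k=1}^{\ell}(1-k\tau)\,\mu_{o_k}\prod_{l<k}(1-\mu_{o_l}).
$$

Every arm is sampled once before round 1. Let $n_j(t)\in\{1,\dots,t\}$ be the number of samples of arm $j$ at the start of round $t$, and let $\overline\mu_j(t)$ be their average. The UCB of arm $j$ is

$$
\hat\mu_j(t):=\overline\mu_j(t)+\sqrt{\frac{2\log t}{n_j(t)}}.
$$

Let $\alpha_t(i)$ be the arm of **rank** $i$, i.e., the one with the $i$th highest UCB, with ties broken arbitrarily. The OBP-UCB algorithm of [1] uses the list $(\alpha_t(1),\dots,\alpha_t(K))$. Its regret is

$$
R(T):=\sum_{t=1}^T\big[f(1,\dots,K)-f(\alpha_t(1),\dots,\alpha_t(K))\big].
$$

Write $\Delta_{i,j}:=\mu_i-\mu_j$, and let $\Delta_{\min}$ and $\Delta_{\max}$ be its minimum and maximum over $i<j$. If $\mu_j<\mu_1$, let $\Delta_j:=\min\{\Delta_{i,j}:\mu_i>\mu_j\}$ be the gap from arm $j$ to the next higher mean.

**Theorem 3.1.** *For every $T\ge1$, OBP-UCB satisfies*

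$$
\mathbb E[R(T)]\le\sum_{j:\,\mu_j<\mu_1}\frac{16\log T}{\Delta_j}+3K^2\Delta_{\max}.
$$

This improves the order $O(K^2\log T)$ in [1]. For distinct means, [1, Theorem 3.2] also asserts the explicit bound $\mathbb E[R(T)]\le B(T)$, where

$$
B(T):=\sum_{i<j} i\,W_i\left[\frac{8\log T}{\Delta_{i,j}}+\Big(1+\frac{\pi^2}{3}\Big)\Delta_{i,j}\right],
\qquad W_i:=(1-i\tau)\prod_{l<i}(1-\mu_l). \tag{1}
$$

That assertion needs a restriction on $T$.

**Proposition 3.2.**

*(a) On each instance with distinct means, OBP-UCB satisfies $\mathbb E[R(T)]\le B(T)$ for all sufficiently large $T$.*

*(b) Fix $K=3$, $\tau\in(0,1/3)$ and $C>0$. For every algorithm, there are an instance with distinct means and a horizon $T$ for which $\mathbb E[R(T)]>C\,B(T)$.*

The faulty step is [1, Lemma B.1]. It applies the UCB1 counting argument to the rounds in which an arm is *placed* in a position, although these rounds need not yield a sample. Since (1) is correctly deduced from that lemma, part (b) shows that the lemma is false. So is [1, Lemma D.1], which is used for the multi-player bound and is the same statement when $M=1$. The multi-player bound itself is true, as we show next.

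## 4 Centralized Multi-player Setting

There are now $M$ players and $K=ML$ arms, after adding arms of mean zero if necessary, as in [1]. A controller pools all observations and ranks the arms as above. The C-MP-OBP algorithm [1, Algorithm 2] deals out the ranks in turn, so player $m$ receives the list

$$
\boldsymbol o_{m,t}:=\big(\alpha_t(m),\,\alpha_t(M+m),\,\dots,\,\alpha_t((L-1)M+m)\big).
$$

These lists are disjoint, so no collisions occur. The target is the **greedy-sorted policy**, which gives player $m$ the list $\boldsymbol o_m^*:=(m,M+m,\dots,(L-1)M+m)$. The regret is

$$
R(T):=\sum_{t=1}^T\rho_t,\qquad \rho_t:=\sum_{m=1}^M\big[f(\boldsymbol o_m^*)-f(\boldsymbol o_{m,t})\big].
$$

For $M=1$, these are the algorithm and regret of Section 3.

**Theorem 4.1.** *For every $M$ and every $T\ge1$, C-MP-OBP satisfies*

$$
\mathbb E[R(T)]\le\sum_{j:\,\mu_j<\mu_1}\frac{16\log T}{\Delta_j}+3K^2\Delta_{\max}. \tag{2}
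$$

The theorem allows equal means, as well as means of $0$ or $1$. It implies the main theorem of [1].

**Corollary 4.2** ([1, Theorem 4.4]). *Suppose $\Delta_{\min}>0$ and let $c_\mu:=\mu_1/\Delta_{\min}$. Then C-MP-OBP satisfies*

$$
\mathbb E[R(T)]\le c_\mu K^2(L^2+L)\left(\frac{8\log T}{\Delta_{\min}}+\Big(1+\frac{\pi^2}{3}\Big)\Delta_{\max}\right). \tag{3}
$$

*Proof.* The right side of (2) is at most $16K\log T/\Delta_{\min}+3K^2\mu_1$. Since $c_\mu\ge1$, $c_\mu\Delta_{\max}\ge\mu_1$ and $L^2+L\ge2$, the right side of (3) is at least $16K^2\log T/\Delta_{\min}+8K^2\mu_1$. ∎

The corollary also holds if initialization is counted as the first $K$ rounds. Those rounds cost at most $K^2\mu_1$ in total, and the proof of (2) applies unchanged to the remaining ones.

## 5 Discussion and Conclusion

Charging only observed arms gives a single proof for OBP-UCB and C-MP-OBP. It also shows that the extra factor $L^2$ in the multi-player bound of [1] is unnecessary. The proof never uses optimality of the target. It works for any fixed assignment of ranks to lists that the algorithm and target share, with $i+M$ replaced by the next rank in the same list. We have not treated assignments that change with the estimated means, or the distributed algorithms of [1], where collisions must also be controlled.

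# Appendix

## A Proof of Theorems 3.1 and 4.1

Theorem 3.1 is the case $M=1$ of Theorem 4.1. To prove the latter, **charge** arm $j$ the amount $\max\{\mu_i-\mu_j,0\}$ whenever it is observed while holding rank $i$.

**Lemma A.1.** *$\mathbb E[R(T)]$ is at most the expected total charge in rounds $1,\dots,T$.*

*Proof.* Fix a round $t$ and condition on its ranking $\alpha=\alpha_t$. A success at rank $i$ pays $w_i:=1-\lceil i/M\rceil\tau$. Let $q_i$ be the probability that the algorithm reaches rank $i$. Let $v_i$ be the expected reward of a player who follows her target list starting from rank $i$. Then

$$
q_{i+M}=q_i(1-\mu_{\alpha(i)}),\qquad v_i=\mu_iw_i+(1-\mu_i)v_{i+M}\qquad(1\le i\le K),
$$

where $q_i=1$ for $i\le M$ and $v_i=0$ for $i>K$. Substituting these recursions gives

$$
q_iv_i-q_{i+M}v_{i+M}-q_i\mu_{\alpha(i)}w_i=q_i(\mu_i-\mu_{\alpha(i)})(w_i-v_{i+M}). \tag{4}
$$

Sum (4) over $i=1,\dots,K$. The first two terms telescope to $v_1+\dots+v_M$, the target's expected reward. The terms $q_i\mu_{\alpha(i)}w_i$ add up to the algorithm's expected reward. Hence

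$$
\rho_t=\sum_{i=1}^K q_i(\mu_i-\mu_{\alpha(i)})(w_i-v_{i+M}). \tag{5}
$$

Later successes pay less, so $0\le v_{i+M}\le w_i\le1$. Therefore $\rho_t\le\sum_iq_i\max\{\mu_i-\mu_{\alpha(i)},0\}$, which is the expected charge in round $t$. ∎

It remains to add up the charges. Call round $t$ *good* if

$$
\mu_j\le\hat\mu_j(t)\le\mu_j+\sqrt{\frac{8\log t}{n_j(t)}}\qquad\text{for all }j,
$$

and *bad* otherwise.

**Bad rounds.** Whether an arm is observed does not depend on its own current state, so its successive samples can be read from an i.i.d. sequence. By Hoeffding's inequality [9], the average of the first $n$ terms differs from the mean by more than $\varepsilon$ with probability at most $2e^{-2n\varepsilon^2}$. Take $\varepsilon=\sqrt{2\log t/n}$ and a union bound over the $K$ arms and all $n\le t$. Then round $t$ is bad with probability at most $2Kt^{-3}$, so the expected number of bad rounds is less than $3K$. The charges in one round total at most $K\Delta_{\max}$, so bad rounds contribute at most $3K^2\Delta_{\max}$.

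**Good rounds.** In a good round, arms $1,\dots,i$ all have UCB at least $\mu_i$. Hence so does the arm $j$ of rank $i$, which gives

$$
\mu_i-\mu_j\le\hat\mu_j(t)-\mu_j\le\sqrt{\frac{8\log t}{n_j(t)}}. \tag{6}
$$

An arm with $\mu_j=\mu_1$ is never charged. For any other arm, a positive charge is at least $\Delta_j$, so (6) forces $n_j(t)\le x_j:=8\log T/\Delta_j^2$. Each charge comes with an observation, which increases $n_j$ by one. Thus the total charge to arm $j$ in good rounds is at most

$$
\sum_{1\le n\le x_j}\sqrt{\frac{8\log T}{n}}\le2\sqrt{8x_j\log T}=\frac{16\log T}{\Delta_j}.
$$

Summing over $j$ and adding the bad rounds proves (2). ∎

## B Proof of Proposition 3.2

**Part (a).** First suppose $\mu_1<1$. Since $B(T)\to\infty$, it suffices to show that the expected regret is bounded. As in [5], this follows from the linear growth of the sample counts.

Given the past, each arm is observed in each round with probability at least $p:=(1-\mu_1)^{K-1}>0$. Hence $\mathbb E[e^{-n_j(t)}]\le(1-p/2)^{t-1}$. By (6) and Markov's inequality, the probability that round $t$ is good and arm $j$ receives a positive charge is at most

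$$
\Pr\big[n_j(t)\le8\log t/\Delta_j^2\big]\le t^{8/\Delta_j^2}(1-p/2)^{t-1}.
$$

This is summable in $t$. Each charge is at most $1$, and bad rounds contribute a constant, so Lemma A.1 gives bounded expected regret.

Now suppose $\mu_1=1$. The player always finds an available arm, and she loses $\tau$ for each failed observation. An observation of arm $j>1$ fails with probability $\Delta_{1,j}$. It takes place only if $j$ is ranked above arm 1, which in a good round forces $n_j(t)\le8\log T/\Delta_{1,j}^2$. Therefore

$$
\mathbb E[R(T)]\le\tau\sum_{j>1}\left[\frac{8\log T}{\Delta_{1,j}}+3K\Delta_{1,j}\right].
$$

Since $\tau<1-\tau=W_1$, this is below $B(T)$ for large $T$.

**Part (b).** Let $N\ge8$ be a large integer, $\delta:=1/N$ and $T:=N^3$. Let $P$ and $Q$ be the laws of the algorithm's run when the means are, respectively,

$$
\big(1-\delta,\ \tfrac12+\delta,\ \tfrac12-\delta\big)\qquad\text{and}\qquad\big(1-\delta,\ \tfrac12-\delta,\ \tfrac12+\delta\big).
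$$

After sorting, both instances have $\Delta_{1,2}\in[\frac14,\frac12]$, $\Delta_{1,3}=\frac12$, $\Delta_{2,3}=2\delta$, $W_1\le1$ and $W_2\le\delta$. So (1) gives $B(T)\le56\log T+5$. Suppose, for a contradiction, that both expected regrets are at most

$$
F:=C(56\log T+5)=O(\log N).
$$

Expanding the reward of a list $(a,b,c)$ gives

$$
f(a,b,c)=1-\tau-\tau(1-\mu_a)(2-\mu_b)-(1-3\tau)\prod_{j=1}^3(1-\mu_j).
$$

Thus, in either instance, a list that starts with arm 1 but misorders the other two arms loses $2\tau\delta^2$. A list that does not start with arm 1 loses at least $\tau(\frac12-\delta-\frac32\delta)\ge\tau/4\ge2\tau\delta^2$.

Under $P$, the expected number of rounds that do not start with arm 1 is therefore at most $4F/\tau$. In any other round, the player gets past arm 1 with probability $\delta$. Including initialization, the expected total number of samples of arms 2 and 3 is at most

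$$
2+2\delta T+8F/\tau\le3N^2
$$

for large $N$.

The divergence decomposition [10, Lemma 15.1] states that, under adaptive sampling, $\mathrm{KL}(P\|Q)=\sum_j\mathbb E_P[\text{number of samples of }j]\,d_j$. Here $d_j$ is the divergence between the two laws of arm $j$. To apply it with a fixed number of draws, pad each round to three draws with a dummy arm that always returns $0$, and condition on the algorithm's random seed. In our case $d_1=0$ and

$$
d_2=d_3=2\delta\log\frac{1+2\delta}{1-2\delta}\le\frac{8\delta^2}{1-2\delta}\le11\delta^2,
$$

so $\mathrm{KL}(P\|Q)\le33$.

The Bretagnolle–Huber inequality [10, Theorem 14.2] states that $P(A^c)+Q(A)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $A$. Let $A$ be the event that the list in round $t$ is $(1,2,3)$. The round loses at least $2\tau\delta^2$ on $A^c$ under $P$, and on $A$ under $Q$. Its loss is never negative. Summing over $t$ gives

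$$
2F\ge T\cdot2\tau\delta^2\cdot\tfrac12e^{-33}=\tau e^{-33}N,
$$

which contradicts $F=O(\log N)$ for large $N$. ∎
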